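# A Short Proof of the Separation Theorem for Customized Coverage Instrumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customized coverage instrumentation places probes in a program so that their readings determine which desired program points were executed. Michini, Ohmann, Liblit, and Linderoth model this task as a set covering problem. Their main theorem states that a polynomial-time algorithm based on shortest paths separates its constraints. We give a short, self-contained proof of that theorem for the same algorithm, for every control flow graph, and for fractional as well as binary vectors. One lemma sorts nodes by reachability to show that every returned inequality is a constraint of the model. A second lemma shows that the algorithm overlooks no violation. Together they also give the characterization of feasibility by ambiguous triangles.

**Keywords:** program coverage • set covering • separation • directed graphs

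## 1. Introduction

A coverage probe records one bit: whether a run of a program reached a given point. Probes slow the program down, so it pays to use few of them and to infer the remaining bits from the control flow.

The corresponding question for execution counts goes back to Knuth and Stevenson (1973) and Ball and Larus (1994); see Al Mamun et al. (2026) for recent hardness results. For one-bit probes, Agrawal (1994) uses dominance relations to reduce instrumentation. Chen et al. (2022) minimize the number of probes in linear time when every node is desired, every node may be probed, and an observation aggregates a collection of runs.

In the *customized coverage probing problem* of Ohmann et al. (2016), the desired nodes, the nodes that may be probed, and the probing costs are all part of the input. Those authors show that the problem is NP-hard, and they describe infeasible plans through pairs of paths called *ambiguous triangles*. Michini et al. (2024) give a set covering formulation, which may have exponentially many constraints, and extend ambiguous triangles to fractional vectors. Their main result (Theorem 3 in their paper) is that a shortest-path search for ambiguous triangles solves the separation problem exactly.

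The formulation, the algorithm, and the theorem are theirs. Our contribution is a simpler proof, built on three observations:

- To extend a simple triangle to two complete runs, a common prefix and a common suffix must each visit a prescribed set of nodes. The nodes in each set are pairwise comparable under reachability, so they can be visited in sorted order.
- Given any ambiguous triangle, endpoints at which the algorithm succeeds can be read off the path that *avoids* the desired node, with at most one adjustment. No preliminary reduction to simple triangles is needed.
- Two runs that define a violated constraint already form an ambiguous triangle.

Section 2 gives the definitions and reviews the earlier proof. Section 3 states the algorithm and proves it correct; the whole proof is in Section 3.3. Section 4 compares the two proofs, and Section 5 concludes.

## 2. Problem and Background

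### 2.1. Input

We are given a finite directed graph $G=(V,E)$ without parallel arcs, an entry node $s$, and sets $T,D,I\subseteq V$ of exit, desired, and instrumentable nodes. Probing costs play no role in separation.

A *path* may repeat nodes and may consist of a single node. It is *simple* if it repeats no node. We write $V(p)$ for the node set of a path $p$, and $p\circ q$ for $p$ followed by $q$. Erasing cycles from a $uv$-path leaves a simple $uv$-path on a subset of its nodes.

For node weights $w$ and $U\subseteq V$, let $w(U)=\sum_{u\in U}w_u$. For a path $p$, let $w(p)=w(V(p))$, so a repeated node is counted once. Vectors indexed by $I$ are extended to $V$ by zeros. The symbol $\Delta$ denotes symmetric difference.

### 2.2. Problem Definition

The probes must distinguish any two runs that have the same exit and differ on a desired node. Michini et al. (2024) express this by the constraints

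$$x\big(V(p^1)\,\Delta\, V(p^2)\big)\ge 1, \tag{SC}$$

one for each $t\in T$ and each pair of $st$-paths $p^1,p^2$ such that $V(p^1)\,\Delta\,V(p^2)$ meets $D$. Given $\bar x\in[0,1]^I$, the *separation problem* is to produce a constraint of (SC) that $\bar x$ violates or to determine that there is none.

### 2.3. Examples

Two examples show what a proof based on shortest paths has to overcome. In both, $T=\{t\}$, $D=\{d\}$, and $I=V$, and unspecified entries of $\bar x$ are zero.

**Example 1.** Let $G$ be the union of $p^1=\langle s,d,u,d,t\rangle$ and $p^2=\langle s,u,t\rangle$, and let $\bar x_u=1$. These paths give the violated constraint $x_d\ge1$. Erasing the cycle from $p^1$ gives $x_d+x_u\ge1$, which is satisfied. Thus shortening a path can destroy a violation.

**Example 2.** Let $G$ be the union of $p^1=\langle s,u,d,u,t\rangle$, $p^2=\langle s,t\rangle$, and $\langle s,y,d,z,t\rangle$. Let $\bar x_u=2/3$ and $\bar x_y=\bar x_z=1/2$. The symmetric difference of $p^1$ and $p^2$ has weight $2/3$. However, the shortest $sd$-path uses $y$ and the shortest $dt$-path uses $z$, so their composition has weight $1$. Thus optimizing the two halves of a path separately can also destroy a violation.

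### 2.4. Previous Proof

The only earlier proof of the separation theorem that we know is that of Michini et al. (2024). It has four parts:

- Their Lemma 1 reduces ambiguous triangles to simple ones.
- Their Theorem 1 extends a simple ambiguous triangle to two runs, using eight reference nodes, four auxiliary cycles, and two residual sets.
- Their Theorem 2 extracts a triangle from two runs by a case analysis.
- Their Theorem 3 normalizes the triangle again and compares it with the paths computed by the algorithm.

We use none of these results.

## 3. Approach

### 3.1. Ambiguous Triangles

The following notation refers to a fixed $d\in D$. Write $u\preceq v$ if some $uv$-path avoids $d$, and $u\preceq T$ if $u\preceq t$ for some $t\in T$. The relation $\preceq$ is reflexive and transitive on $V\setminus\{d\}$. Define

$$Y(\alpha,\beta)=\{u: s\preceq u\preceq\alpha\}\cup\{u:\beta\preceq u\preceq T\}.$$

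Because paths may repeat nodes, this is the set $V_d^{s\alpha}\cup V_d^{\beta T}$ of Michini et al. (2024). It does not contain $d$. By transitivity,

$$\alpha\preceq\alpha'\ \text{ and }\ \beta'\preceq\beta\quad\Longrightarrow\quad Y(\alpha,\beta)\subseteq Y(\alpha',\beta'). \tag{1}$$

The next definition restates their Definition 4.

**Definition 1.** Suppose that $s\preceq\alpha$ and $\beta\preceq T$. An $(\alpha,\beta,d)$ *triangle* is a pair $(\pi^1,\pi^2)$ of $\alpha\beta$-paths such that $\pi^1$ visits $d$ and $\pi^2$ avoids $d$. Its *support* is

$$S(\pi^1,\pi^2)=\big(V(\pi^1)\,\Delta\,V(\pi^2)\big)\setminus Y(\alpha,\beta).$$

The triangle is *ambiguous* with respect to $\bar x$ if $\bar x(S(\pi^1,\pi^2))<1$. It is *simple* if $\pi^2$ is simple and $\pi^1$ is a simple $\alpha d$-path followed by a simple $d\beta$-path.

The support always contains $d$. In a simple triangle, $\pi^1$ visits $d$ exactly once.

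### 3.2. Separation

Here is the algorithm of Michini et al. (2024) in this notation. As in their paper, $\alpha=\beta$ is allowed, shortest paths are taken to be simple, and the path through $d$ is computed in two halves. Ties may be broken arbitrarily.

**Algorithm 1 (Separation Algorithm).** The input is $G,s,T,D,I$ and $\bar x\in[0,1]^I$. For each $d\in D$ and all $\alpha,\beta$ with $s\preceq\alpha$ and $\beta\preceq T$, do the following.

1. Set $w_u=0$ for $u\in Y(\alpha,\beta)$ and $w_u=\bar x_u$ otherwise.
2. With node weights $w$, find a shortest $\alpha d$-path $a^*$, a shortest $d\beta$-path $b^*$, and a shortest $\alpha\beta$-path $c^*$ among those that avoid $d$. If one of them does not exist, go to the next triple.
3. Form the simple triangle $(\pi^1,\pi^2)=(a^*\circ b^*,\,c^*)$.
4. If $w(V(\pi^1)\,\Delta\,V(\pi^2))<1$, return the inequality $x(S(\pi^1,\pi^2))\ge1$ and stop.

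If no triple returns an inequality, report that $\bar x$ satisfies (SC).

The quantity tested in step 4 equals $\bar x(S(\pi^1,\pi^2))$, so the test asks whether the triangle is ambiguous. Each of the at most $|V|^3$ triples needs a constant number of graph searches and shortest-path computations. The running time is therefore $O(|V|^5)$.

### 3.3. Proof of Correctness

The first lemma shows that the inequalities built by the algorithm belong to (SC).

**Lemma 1.** *The support of a simple $(\alpha,\beta,d)$ triangle $(\pi^1,\pi^2)$ equals $V(p^1)\,\Delta\,V(p^2)$ for some $t\in T$ and some $st$-paths $p^1,p^2$.*

**Proof.** Let $Z=V(\pi^1)\cup V(\pi^2)$, and let

$$L=\{u\in Z: s\preceq u\preceq\alpha\},\qquad R=\{u\in Z:\beta\preceq u\preceq T\}.$$

Any two nodes $u,v\in L$ are comparable under $\preceq$. This is clear if both occur on $\pi^1$ after its only visit to $d$. Otherwise one of them, say $v$, occurs on $\pi^1$ before $d$ or on $\pi^2$, and then $u\preceq\alpha\preceq v$. We can thus list $L$ in an order with $s\preceq u_1\preceq\dots\preceq u_k\preceq\alpha$. This gives an $s\alpha$-path $q$ that avoids $d$ and visits all of $L$.

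Likewise, either two nodes $u,v\in R$ both occur on $\pi^1$ before $d$, or one of them, say $u$, satisfies $u\preceq\beta\preceq v$. Sorting $R$ gives, for some $t\in T$, a $\beta t$-path $r$ that avoids $d$ and visits all of $R$.

Let $p^i=q\circ\pi^i\circ r$ for $i=1,2$. The common prefix and suffix remove exactly the nodes of $V(q)\cup V(r)$ from the symmetric difference. This set lies in $Y(\alpha,\beta)$ and contains $L\cup R=Z\cap Y(\alpha,\beta)$. Hence what remains is $S(\pi^1,\pi^2)$. □

The second lemma shows that the triangles examined by the algorithm are as good as any.

**Lemma 2.** *Let $(p^1,p^2)$ be any $(\alpha_0,\beta_0,d)$ triangle. There are $\alpha,\beta$ with $s\preceq\alpha$ and $\beta\preceq T$ for which steps 1–3 produce a triangle $(\pi^1,\pi^2)$ with $\bar x(S(\pi^1,\pi^2))\le\bar x(S(p^1,p^2))$.*

**Proof.** Cut $p^1$ at any visit to $d$, so that $p^1=f\circ g$, and write $p^2=\langle v_0,\dots,v_m\rangle$. Let $i$ be the largest index with $v_i\in V(f)$, and let $j$ be the smallest index with $j\ge i$ and $v_j\in V(g)$. These exist because $v_0\in V(f)$ and $v_m\in V(g)$. Put $\alpha=v_i$ and $\beta=v_j$.

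No $v_h$ with $i<h<j$ lies on $p^1$. Every other $v_h$ lies in $Y(\alpha,\beta)$, because $s\preceq v_0\preceq\dots\preceq v_m\preceq T$. Together with (1), this gives

$$Y(\alpha,\beta)\ \supseteq\ \big(V(p^1)\cap V(p^2)\big)\cup Y(\alpha_0,\beta_0). \tag{2}$$

Erase cycles from subpaths of $f$, $g$, and $p^2$ to obtain, respectively, a simple $\alpha d$-path $a$, a simple $d\beta$-path $b$, and a simple $\alpha\beta$-path $c$.

If $a$ and $b$ share a node other than $d$, let $u$ be the last such node on $a$. Then $\alpha\preceq u$ along $a$, and $u\preceq\beta$ along $b$. Replace both $\alpha$ and $\beta$ by $u$, trim $a$ to start at $u$ and $b$ to end at $u$, and replace $c$ by $\langle u\rangle$. By (1), inclusion (2) still holds.

We now have $s\preceq\alpha$ and $\beta\preceq T$, the path $c$ avoids $d$, and

$$V(a)\cap V(b)\subseteq\{\alpha,d\},\qquad V(a)\cup V(b)\subseteq V(p^1),\qquad V(c)\subseteq V(p^2)\cup\{\alpha\}. \tag{3}$$

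Run steps 1–3 on $(\alpha,\beta,d)$. The paths $a^*,b^*,c^*$ exist because $a,b,c$ do, and

$$
\begin{aligned}
\bar x(S(\pi^1,\pi^2))
&\le w(a^*)+w(b^*)-w_d+w(c^*) &&\text{since $d$ lies on both $a^*$ and $b^*$}\\
&\le w(a)+w(b)-w_d+w(c) &&\text{since $a^*,b^*,c^*$ are shortest}\\
&\le w(p^1)+w(p^2) &&\text{by (3) and $w_\alpha=0$}\\
&\le \bar x(S(p^1,p^2)).
\end{aligned}
$$

For the last inequality, (2) shows that $w$ vanishes on the common nodes of $p^1$ and $p^2$ and on $Y(\alpha_0,\beta_0)$, and $w\le\bar x$ everywhere. □

The main result follows. It contains Theorem 3 of Michini et al. (2024), as well as their Lemma 1, Theorem 2, and Corollary 1.

**Theorem 1.** *For every $\bar x\in[0,1]^I$, Algorithm 1 returns a constraint of (SC) violated by $\bar x$ if there is one, and otherwise reports that $\bar x$ satisfies (SC). Moreover, the following are equivalent:*

*(a) $\bar x$ violates a constraint of (SC);*

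*(b) some triangle is ambiguous with respect to $\bar x$;*

*(c) Algorithm 1 returns an inequality;*

*(d) some simple triangle is ambiguous with respect to $\bar x$.*

**Proof.** Suppose that $st$-paths $p^1,p^2$ define a violated constraint. Label them so that some $d\in D$ lies on $p^1$ but not on $p^2$. Since $s,t\neq d$, the pair is itself an ambiguous $(s,t,d)$ triangle. Thus (a) implies (b). Lemma 2 shows that (b) implies (c). An inequality is returned only for a simple ambiguous triangle, so (c) implies (d).

Finally, let $S$ be the support of a simple ambiguous triangle. Since $S$ meets $D$, Lemma 1 shows that $x(S)\ge1$ is a constraint of (SC), and $\bar x$ violates it. This proves that (d) implies (a), and also that every returned inequality is a violated constraint of (SC). □

## 4. Discussion

**What is inherited.** The identity in Lemma 1 and the idea of attaching a common prefix and suffix come from Theorem 1 of Michini et al. (2024). Their proof also moves the endpoints of a triangle toward $d$, uses triangles with $\alpha=\beta$, and ends with a comparison to shortest paths. That nodes pairwise comparable under reachability lie on a single walk is the standard argument for spanning walks in unilaterally connected digraphs (Harary et al. 1965).

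**What is simpler.** One comparability observation, applied on each side, replaces the eight reference nodes, four cycles, and two residual sets. Their Theorem 2 follows directly from the definition. Lemma 2 replaces both the reduction to simple triangles and the final normalization. Its choice of $\alpha$ and $\beta$ puts them in the right order on $p^2$ automatically, however often $p^1$ visits $d$. It also gives every common node of the two paths weight zero, after which the paths can be shortened freely.

The two examples illustrate Lemma 2. They also mark two steps of the earlier proof that, as printed, need a further argument. The statements concerned are true, by Theorem 1.

**Example 1 (Continued).** The proof of Lemma 1 of Michini et al. (2024) shortens the paths while keeping their endpoints. Here it gives $\langle s,d,t\rangle$ and $\langle s,u,t\rangle$, a triangle that is not ambiguous. Our rule, with $p^1$ cut at its first visit to $d$, selects $(\alpha,\beta)=(s,u)$. Then $u\in Y(s,u)$, and this triple yields $x_d\ge1$.

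**Example 2 (Continued).** The last display in the proof of their Theorem 3 bounds the weight of the computed paths by that of a given simple triangle with the same endpoints. When $\pi^1$ is computed in two halves, that bound would read $1\le2/3$ for the triple $(s,t,d)$. The cause is that both halves of $p^1$ contain $u$. The adjustment in Lemma 2 moves to the triple $(u,u,d)$, which yields $x_d\ge1$.

## 5. Conclusion

The separation theorem for customized coverage instrumentation follows from two elementary facts. A simple triangle extends to two runs because the nodes to be absorbed can be sorted by reachability. Any triangle can be replaced by shortest paths once its endpoints are moved so that shared nodes cost nothing. The proof uses only transitivity of reachability and the erasure of cycles, and it leaves the algorithm of Michini et al. (2024) unchanged.
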